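# The Minimax Cost of Misspecification for Optimal Transport Maps from a Known Source

Claude

*Autonomous unpublished manuscript*

## Abstract

An oracle inequality for optimal transport (OT) maps contains a term for the distance $\delta$ between the true Brenier potential and the candidate class. For strongly convex candidates this term is quadratic in $\delta$. Li, Ding, Xue and Li removed strong convexity and obtained a term that is linear in the $L^\infty$ distance. We determine how far it can be improved.

Let $\mu$ be any known source on $\mathbb R^d$, $d\ge2$, with finite second moment and a density that is smooth and positive on some ball. We construct a three-parameter class of convex potentials with bounded Hessians for which misspecification of size $\delta$ in $C^s$ forces every estimator based on $n$ samples to have worst-case squared error at least $n^{-o(1)}\min\{\delta n^{-s/d},n^{-2/d}\}$. Hence a squared gradient error is compatible with a remainder $n^{-\rho}$ only if $\rho\le 2/d$, even for a standard Gaussian source.

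A penalized sieved estimator attains this rate, up to logarithms and an unavoidable $1/n$, when the true map is Lipschitz, $d\ge4$, $0\le s\le d/2$, and $\mu$ is sub-Weibull and satisfies a Poincaré inequality. In the same setting, for $\alpha$-strongly convex, 1-smooth potentials with $\alpha\le1/4$ and $s=1$, the minimax rate is $\min\{\delta^2/\alpha,\ \delta n^{-1/d},\ n^{-2/d}\}+1/n$, up to $n^{o(1)}$.

## 1 Introduction

The OT map from a source $\mu$ to a target $\nu$ is the gradient of a convex potential $\varphi_0$. Dual-type estimators search for this potential in a class $\mathcal F$, such as a parametric family, a wavelet space or a set of neural networks. Since $\varphi_0$ seldom belongs to $\mathcal F$, their guarantees are oracle inequalities, with a statistical term and an approximation term.

In regression, the approximation term is the squared distance from the truth to the model. Hütter and Rigollet [7], Vacher and Vialard [13], and Divol, Niles-Weed and Pooladian [5] proved counterparts for OT maps. For a finite class of 1-smooth, $\alpha$-strongly convex potentials and compactly supported distributions, the bound of [13] has the form

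$$\mathbb E\|\nabla\hat\varphi-\nabla\varphi_0\|_{L^2(\mu)}^2\le\frac1\alpha\min_{\varphi\in\mathcal F}\|\nabla\varphi-\nabla\varphi_0\|_{L^2(\mu)}^2+O(n^{-1/2}).\tag{1}$$

Building on the sieved conjugate of [4], Li, Ding, Xue and Li [9] dispensed with strong convexity. For a sub-Weibull source, a true map of polynomial growth, and a class with bounded Hessians and logarithmic entropy, their Equation (19) gives

$$\mathbb E\|\nabla\hat\varphi-\nabla\varphi_0\|_{L^2(\mu)}^2\lesssim_{\log n}\inf_{\varphi\in\mathcal F}\|\varphi-\varphi_0\|_{L^\infty(B)}+n^{-1/2},\tag{2}$$

where $B$ is a large ball.

The approximation term changes in two ways between (1) and (2). First, the norm is weaker, which is a gain. Second, the square is lost. If a candidate and its first several derivatives are within $\delta$ of the truth, then its own squared error is of order $\delta^2$, while (2) guarantees only $\delta$. This leads to the following question:

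*Without strong convexity, how small can the approximation term be, if we may use any estimator, measure misspecification in a stronger norm, and know the source exactly?*

We show that, in the worst case, the dependence on small $\delta$ stays linear in every Hölder norm. Each derivative in the norm gains at most a factor $n^{-1/d}$, the spacing of the sample, and the first $d/2$ derivatives do gain this factor. Table 1 compares this with earlier bounds.

**Table 1:** Approximation terms for misspecification of size $\delta$. The last two rows hold up to $n^{o(1)}$ under the assumptions of Theorem 3.6.

| | Norm defining $\delta$ | Strong convexity | Approximation term | Lower bound on this term |
|---|---|---|---|---|
| [13] | gradient in $L^2(\mu)$ | Required | $\delta^2/\alpha$ | Semi-dual selection rule |
| [5] | gradient in $L^2(\mu)$ | Required | $C(\alpha)\delta^2$ | — |
| [9] | $L^\infty$ | Not required | $\delta$ | — |
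| This paper | $C^s$, $0\le s\le d/2$ | Not required | $\min\{\delta n^{-s/d},n^{-2/d}\}$ | All estimators |
| This paper | $C^1$ | $0<\alpha\le1/4$ | $\min\{\delta^2/\alpha,\delta n^{-1/d},n^{-2/d}\}$ | All estimators |

Our contributions are the following.

**1. A lower bound for every locally smooth source.** Theorem 3.2 holds for one explicit three-parameter class and a fixed, known $\mu$ satisfying Assumption 3.1. All maps in the construction are smooth and 1-Lipschitz.

**2. Limits on quadratic oracle inequalities.** For the same sources, Corollary 3.4 shows that (1) has no analogue without strong convexity once the remainder is polynomially smaller than $n^{-2/d}$. With strong convexity, such a remainder forces a leading constant of order $1/\alpha$.

**3. A matching oracle inequality.** For sub-Weibull sources and Lipschitz maps, Theorem 3.5 sharpens (2) with an estimator that knows neither $s$, $\delta$ nor $\alpha$. For $d\ge4$ and under a Poincaré inequality, it matches the lower bound (Theorem 3.6).

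**Notations and Terminologies** We write $|x|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $e_1$ for the first basis vector. For $s>0$, let $\lfloor s\rfloor$ be the largest integer strictly below $s$, and put

$$\|u\|_{C^s(D)}=\max_{|j|\le\lfloor s\rfloor}\sup_D|\partial^ju|+\max_{|j|=\lfloor s\rfloor}\sup_{x\ne y\in D}\frac{|\partial^ju(x)-\partial^ju(y)|}{|x-y|^{s-\lfloor s\rfloor}}.$$

The $C^0$ norm is the supremum norm, and $D=\mathbb R^d$ when it is omitted. Note that $\|\nabla u\|_{L^2(\mu)}\le\|u\|_{C^1}$. The symbol $\lesssim_{\log n}$ hides constants and powers of $\log n$.

We call $\mu$ **sub-Weibull** if there are $K,\gamma>0$ with $\mu(|x|>t)\le2\exp(-(t/K)^\gamma)$ for all $t>0$. It satisfies a **Poincaré inequality** if $\mathrm{Var}_\mu(u)\le C_P\|\nabla u\|^2_{L^2(\mu)}$ for all $u\in C^1\cap L^2(\mu)$.

## 2 Background on Optimal Transport

Let $\mu$ be absolutely continuous, and let $\mu$ and $\nu$ have finite second moments. By Brenier's theorem [3], the optimal map for the quadratic cost is the $\mu$-a.e. unique gradient of a convex function $\varphi_0$ that pushes $\mu$ to $\nu$. We observe independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, with empirical measures $\mu_n$ and $\nu_n$.

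For a ball $B$, the sieved conjugate and the sieved semi-dual objective of [4, 9] are

$$\psi_B^*(y)=\sup_{z\in B}\{\langle z,y\rangle-\psi(z)\},\qquad J_n(\psi)=\mu_n\psi+\nu_n\psi_B^*.\tag{3}$$

The estimator in (2) minimizes $J_n$ over $\mathcal F$. We will often use that $\sup_y|\psi^*_B(y)-\varphi^*_B(y)|\le\|\psi-\varphi\|_{L^\infty(B)}$.

Define

$$\mathcal H_L=\{\psi\in C^2(\mathbb R^d):\ |\psi(0)|\le L,\ |\nabla\psi(0)|\le L,\ \sup_x\|\nabla^2\psi(x)\|_{op}\le L\},$$

$$\mathcal S_\alpha=\{\varphi\in\mathcal H_1:\ \nabla^2\varphi\succeq\alpha I\},\qquad\alpha\ge0.$$

For a fixed source $\mu$ and a class $\mathcal F$, the **minimax risk under misspecification** is

$$\mathfrak M_n(\mathcal F;s,\delta,\alpha)=\inf_{\hat T}\sup_{\varphi_0}\ \mathbb E\|\hat T-\nabla\varphi_0\|^2_{L^2(\mu)}.\tag{4}$$

The supremum is over all $\varphi_0\in\mathcal S_\alpha$ such that $\|\varphi-\varphi_0\|_{C^s}\le\delta$ for some $\varphi\in\mathcal F\cap\mathcal S_\alpha$, with $\nu=(\nabla\varphi_0)_\#\mu$. The infimum is over all estimators. They may depend on $\mu,\mathcal F,s,\delta,\alpha$, and need not be gradients of members of $\mathcal F$.

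## 3 Main Results

Section 3.1 constructs the hard class and states the lower bound. Section 3.2 derives its consequences for oracle inequalities. Section 3.3 gives the improved oracle inequality, and Section 3.4 combines the two sides.

### 3.1 A Lower Bound for a Known Source

The lower bound needs only a local condition on the density.

**Assumption 3.1** (Locally Smooth Source). *We have $d\ge2$. The measure $\mu$ has finite second moment and a density $f$ that is positive and $C^\infty$ on a neighborhood of some ball $B(x_0,4\rho_0)$, $\rho_0>0$.*

Write $D_i=B(x_0,i\rho_0)$ for $i=1,\dots,4$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $D_1$ and vanishes outside $D_2$. For $a\in(0,\frac12]$, $b\in(0,1]$ and $\vartheta\in\mathbb R/2\pi\mathbb Z$, put

$$A=\operatorname{diag}(a,\tfrac12,\dots,\tfrac12),\qquad w_\vartheta(x)=\eta\,ab^2\,\chi(x)\cos\Big(\frac{x_1}b+\vartheta\Big)\cos\Big(\frac{x_2}{b\sqrt{2a}}\Big),\tag{5}$$

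where $\eta>0$ is a small constant fixed in Lemma A.1. Each member of our class is a quadratic plus one wave:

$$\mathcal F_\star=\big\{\varphi_{a,b,\vartheta}:\ x\mapsto\tfrac12x^\top Ax+w_\vartheta(x)\big\}.$$

This class does not depend on $n$, $s$ or $\delta$. By Lemma A.1, it lies in $\mathcal S_0$ and has logarithmic covering entropy.

**Theorem 3.2** (Lower Bound). *Suppose Assumption 3.1 holds, and let $s\ge0$ and $\epsilon>0$. There are $c>0$ and $n_0$, depending only on $\mu,s,\epsilon$, such that for all $n\ge n_0$, $\delta\ge0$ and $\alpha\in(0,\frac14]$,*

$$\mathfrak M_n(\mathcal F_\star;s,\delta,0)\ge c\,n^{-\epsilon}\min\{\delta n^{-s/d},\ n^{-2/d}\}+\frac cn,\tag{6a}$$

$$\mathfrak M_n(\mathcal F_\star;1,\delta,\alpha)\ge c\min\Big\{\frac{\delta^2}\alpha,\ \delta n^{-1/d-\epsilon},\ n^{-2/d-\epsilon}\Big\}+\frac cn.\tag{6b}$$

Both bounds come from the next proposition, which uses only the two candidates $\varphi_{a,b,0}$ and $\varphi_{a,b,\pi}$.

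**Proposition 3.3** (Hiding the Phase). *Suppose Assumption 3.1 holds, and let $\epsilon>0$. There are $c,C,n_0>0$ and constants $C_s$, $s\ge0$, with the following property. Let $n\ge n_0$, $r=n^{-1/d-\epsilon}$, $0<b\le rn^{-\epsilon}$ and $0<a\le\frac12$. Then there is a random $h\in C_c^\infty(\mathbb R^d)$ such that:*

1. *Always, $\|h\|_{C^s}\le C_s\,ab\,r^{1-s}$ for all $s\ge0$, and $\varphi_{a,b,\vartheta}+h\in\mathcal S_{a/2}$ for all $\vartheta$.*
2. *Let $P_\vartheta$ be the law of $(Y_1,\dots,Y_n)$ when $h$ is drawn once and $\varphi_0=\varphi_{a,b,\vartheta}+h$. Then $\mathrm{TV}(P_0,P_\pi)\le C/n$.*
3. *If $\vartheta$ is uniform on $\{0,\pi\}$ and independent of $h$, every estimator has $\mathbb E\|\hat T-\nabla\varphi_0\|^2_{L^2(\mu)}\ge c\,ab^2$.*

The correct candidate has squared error $O(a^2b^2)$, whereas no estimator does better than $c\,ab^2$. Letting $a\to0$ at fixed $n$ produces the linear dependence on $\delta$.

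**Proof ideas of Proposition 3.3** The two candidates carry opposite waves, and their gradients differ by about $b\sqrt a$ in the second coordinate. The target density shows the wave as a periodic pattern. Because the curvature along $e_1$ is only $a$, adding a slope of order $ab$ in that direction moves the pattern by a whole period. A perturbation much smaller than the wave can therefore change its apparent sign.

We build $h$ from independent random slopes on balls slightly smaller than the sample spacing. Two difficulties arise. First, a slope is only approximately a change of phase, since $f$, $\chi$ and the rest of $h$ are not translation invariant. We draw each slope as a sum of $m$ uniform variables, which cancels this discrepancy to order $m$. Second, some observations fall in the same ball. We use several radii, so that each small cluster of observations has its own slope, acting on the whole cluster and on no other observation. The proofs are in Appendices A and B.

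**Comparison with existing lower bounds.** The closest result is Proposition 3 of [13], which shows that the factor $1/\alpha$ in (1) is tight for the semi-dual selection rule. It does not restrict other estimators. Proposition 4 of the same paper bounds the excess risk by the unsquared gradient error when the conjugate is Lipschitz, without a matching minimax bound. The lower bound of [7] concerns well-specified Hölder models. The instability examples of Letrouit [8] and the separation results of Balakrishnan [1] use discontinuous maps or specially constructed sources. Here the source is prescribed and the maps are uniformly Lipschitz. Optimal approximation factors have been studied for linear fixed-point equations in [10].

Among our tools, the comparison of two mixtures is Le Cam's method [12]. The cancellation in Lemma A.3 is the polynomial reproduction property of B-splines [11], which also underlies dithered quantization [6].

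### 3.2 Consequences for Oracle Inequalities

**Corollary 3.4** (The Square Cannot Be Restored). *Suppose Assumption 3.1 holds.*

*(i) Let $s\ge0$, $p>1$ and $\rho>0$. If there are estimators and a constant $C$ such that, for all $n$ and all $\varphi_0\in\mathcal S_0$,*

$$\mathbb E\|\hat T_n-\nabla\varphi_0\|^2_{L^2(\mu)}\le C\inf_{\varphi\in\mathcal F_\star}\|\varphi-\varphi_0\|_{C^s}^p+Cn^{-\rho},$$

*then $\rho\le\frac1d\max\{2,\frac{sp}{p-1}\}$.*

*(ii) For each $\rho>2/d$ there is $c=c(\mu,\rho)>0$ with the following property. Let $\alpha\in(0,\frac14]$. If there are estimators such that, for all $n$ and all $\varphi_0\in\mathcal S_\alpha$,*

$$\mathbb E\|\hat T_n-\nabla\varphi_0\|^2_{L^2(\mu)}\le C'\inf_{\varphi\in\mathcal F_\star\cap\mathcal S_\alpha}\|\nabla\varphi-\nabla\varphi_0\|^2_{L^2(\mu)}+C''n^{-\rho},$$

*with constants $C',C''\ge0$, then $C'\ge c/\alpha$.*

By (i), any superlinear approximation term brings the curse of dimensionality into the remainder, even for a three-parameter model. Taking $s=1$ and $p=2$ shows that a squared gradient error forces $\rho\le2/d$. This is the minimax exponent for bi-Lipschitz OT maps with no candidate class at all [7].

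### 3.3 An Improved Oracle Inequality

We now show that the factor $n^{-s/d}$ can be gained. The idea is to let the sieved estimator add a smooth, penalized correction to its candidate.

Let $\mu$ be sub-Weibull with parameters $K,\gamma$. Set

$$R=1+K(\log(2n^4))^{1/\gamma},\qquad B=B(0,3R+2),\qquad B^+=B(0,3R+3).$$

Let $\mathcal F\subset\mathcal H_1$; its members need not be convex. Choose a finite $\frac1n$-net $\mathcal N\subset\mathcal F$ for the $L^\infty(B)$ norm, and define the effective sample size $\tilde n=n/\log(e|\mathcal N|)$. Let $(\hat\psi,\hat\varphi)$ minimize, to within $1/n$,

$$J_n(\psi)+\lambda\|\psi-\varphi\|_{C^{d/2}(B)}\quad\text{over }(\psi,\varphi)\in\mathcal H_L\times\mathcal N,\qquad\lambda=\frac{C_0R^{d/2}\log n}{\sqrt{\tilde n}}.\tag{7}$$

Here $L$ and $C_0$ are sufficiently large constants depending only on $d$.

**Theorem 3.5** (Oracle Inequality). *Suppose $\mu$ is sub-Weibull, $\mathcal F\subset\mathcal H_1$, $\varphi_0\in\mathcal S_0$, $n\ge3$ and $\tilde n\ge1$. For every $s\in[0,d/2]$,*

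$$\mathbb E\|\nabla\hat\psi-\nabla\varphi_0\|^2_{L^2(\mu)}\lesssim_{\log n}\tilde n^{-s/d}\inf_{\varphi\in\mathcal F}\|\varphi-\varphi_0\|_{C^s(B^+)}+\mathcal E_{stat}.\tag{8}$$

*Here $\mathcal E_{stat}=\tilde n^{-1/2}$ in general, and $\mathcal E_{stat}=\tilde n^{-1}$ if $\mu$ satisfies a Poincaré inequality. For every $\alpha>0$, the first term may be replaced by*

$$\frac1\alpha\inf_{\varphi\in\mathcal F\cap\mathcal S_\alpha}\|\nabla\varphi-\nabla\varphi_0\|^2_{L^2(\mu)}.\tag{9}$$

*The hidden constants depend only on $d,s,K,\gamma$ and, when it is used, $C_P$.*

For classes with logarithmic entropy, $\tilde n\gtrsim n/\log n$. The case $s=0$ then gives the approximation term of (2), and (9) gives that of (1). The proof, in Appendix C, combines the stability argument of [9] with standard empirical process bounds. We make no claim that (7) can be computed efficiently.

### 3.4 Minimax Rates

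**Theorem 3.6** (Minimax Cost of Misspecification). *Let $d\ge4$. Suppose $\mu$ satisfies Assumption 3.1, is sub-Weibull, and satisfies a Poincaré inequality. For each $s\in[0,d/2]$, uniformly over $\delta\ge0$ and $\alpha\in(0,\frac14]$,*

$$\mathfrak M_n(\mathcal F_\star;s,\delta,0)=n^{o(1)}\Big(\min\{\delta n^{-s/d},\ n^{-2/d}\}+\frac1n\Big),$$

$$\mathfrak M_n(\mathcal F_\star;1,\delta,\alpha)=n^{o(1)}\Big(\min\Big\{\frac{\delta^2}\alpha,\ \delta n^{-1/d},\ n^{-2/d}\Big\}+\frac1n\Big).$$

*The upper bounds hold, with logarithmic factors, for every $\mathcal F\subset\mathcal H_1$ with $\log|\mathcal N|=O(\log n)$.*

For $s=0$ and $\delta\le n^{-2/d}$, the rate is $\delta+1/n$. In this range, no estimator improves the approximation term of [9] by a power of $n$. For $s=1$, strong convexity begins to help only when $\alpha$ exceeds $\delta n^{1/d}$.

## 4 Examples

Theorem 3.6 applies in dimension $d\ge4$ to nondegenerate Gaussian sources and to the uniform distribution on a cube. The lower bounds also apply to Student's $t$ distributions with more than two degrees of freedom.

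For a concrete case, take $\mu=N(0,I_{20})$, the class $\mathcal F_\star$, and $\delta=n^{-1/4}$. The bound (2) is $n^{-1/4}$ in every column below.

| | $s=0,\ \alpha=0$ | $s=1,\ \alpha=0$ | $s=10,\ \alpha=0$ | $s=1,\ \alpha=n^{-1/10}$ | $s=1,\ \alpha=1/4$ |
|---|---|---|---|---|---|
| Minimax rate, up to $n^{o(1)}$ | $n^{-1/4}$ | $n^{-3/10}$ | $n^{-3/4}$ | $n^{-2/5}$ | $n^{-1/2}$ |

In the second column, the class contains a map with squared error at most $n^{-1/2}$, yet no procedure guarantees better than $n^{-3/10-o(1)}$.

## 5 Conclusion

Without strong convexity, the worst-case cost of a small misspecification is linear in its size, even when the source is a known Gaussian and the perturbation is smooth. Under the assumptions of Theorem 3.6, the best coefficient for $C^s$ perturbations is $n^{-s/d}$, up to $n^{o(1)}$.

We have not removed the $n^{o(1)}$ gap. Theorem 3.6 also leaves open $d\le3$, $s>d/2$, and $\alpha>0$ with $s\ne1$. The upper bound assumes a Lipschitz true map, which the oracle inequality of [9] does not. Finally, the Hessians in $\mathcal F_\star$ are bounded but not equicontinuous, and more regular classes may be easier.

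## Appendix A: Proof of Proposition 3.3

In this appendix, constants may depend on $\mu$, the fixed cutoffs, $\epsilon$, and the order of a derivative. They never depend on $n$, $a$, $b$, $\vartheta$, or the random coefficients $U$ introduced below. The phrase "for large $n$" is uniform in the same sense.

### A.1 The candidate class

The wave varies at unit scale after a change of variables by

$$\Lambda=b\sqrt a\,A^{-1/2}=b\operatorname{diag}(1,\sqrt{2a},\dots,\sqrt{2a}).$$

This matrix satisfies $\|\Lambda\|_{op}\le b$ and $\Lambda A\Lambda=ab^2I$.

**Lemma A.1.** *For a sufficiently small $\eta\in(0,1]$, depending only on $\chi$ and $d$,*

$$\|A^{-1/2}\nabla^2w_\vartheta\,A^{-1/2}\|_{op}\le\tfrac14,\qquad|A^{-1}\nabla w_\vartheta|\le\tfrac b2,\qquad|w_\vartheta|\le\tfrac12.\tag{10}$$

*In particular, $\varphi_{a,b,\vartheta}\in\mathcal S_{a/2}$. For $R\ge1$ and $t\in(0,1)$, the class $\mathcal F_\star$ contains a $t$-net for $L^\infty(B(0,R))$ with at most $(CR^2/t)^3$ elements.*

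*Proof.* For fixed $x$,

$$\frac{w_\vartheta(x+\Lambda v)}{ab^2}=\eta\,\chi(x+\Lambda v)\cos\Big(\frac{x_1}b+\vartheta+v_1\Big)\cos\Big(\frac{x_2}{b\sqrt{2a}}+v_2\Big).$$

The first two derivatives of this function in $v$ are $O(\eta)$. At $v=0$, its Hessian is $A^{-1/2}\nabla^2w_\vartheta(x)A^{-1/2}$, and $\Lambda$ times its gradient is $A^{-1}\nabla w_\vartheta(x)$. This gives (10).

Differentiating (5) shows that the derivatives of $w_\vartheta(x)$ in $(\sqrt a,b,\vartheta)$ are bounded uniformly in $x$. So $\mathcal F_\star$ is a $CR^2$-Lipschitz image of a bounded box in $\mathbb R^3$, which gives the net. ∎

### A.2 The random perturbation

Let $m=\lceil2/\epsilon\rceil$ and $r_l=6^lr$ for $0\le l\le m$. For each $l<m$, choose a maximal $r_l$-separated subset of $D_3$. A **cell** $Q$ consists of a radius $r_Q=r_l$, $l<m$, and a center $c_Q$ in the corresponding subset. For large $n$, every ball of radius $r_m$ centered in $D_3$ lies in the interior of $D_4$.

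Fix a smooth $\zeta$ that equals $1$ on $B(0,3)$ and vanishes outside $B(0,4)$. Let the $U_Q$ be independent, each distributed as the sum of $m$ independent uniform variables on $[-\pi,\pi]$. Define

$$h_U(x)=ab\sum_QU_Q\,\langle x-c_Q,e_1\rangle\,\zeta\Big(\frac{x-c_Q}{r_Q}\Big).\tag{11}$$

We have $|U_Q|\le m\pi$, and each point lies in the supports of at most $9^dm$ summands. Therefore

$$\sup_x|\partial^jh_U(x)|\le C_j\,ab\,r^{1-|j|}\quad\text{for every multi-index }j.\tag{12}$$

For a Hölder difference quotient, apply (12) at the next order when $|x-y|\le r$, and at the same order when $|x-y|>r$. This gives $\|h_U\|_{C^s}\le C_sab\,r^{1-s}$.

Write $\varphi_{U,\vartheta}=\varphi_{a,b,\vartheta}+h_U$. By (12),

$$|A^{-1}\nabla h_U|\le Cb,\qquad\|A^{-1/2}\nabla^2h_U\,A^{-1/2}\|_{op}\le Cb/r\le Cn^{-\epsilon}.$$

Together with (10), this yields, for large $n$,

$$\|A^{-1/2}\nabla^2(w_\vartheta+h_U)A^{-1/2}\|_{op}\le\tfrac12.\tag{13}$$

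Thus $\frac12A\preceq\nabla^2\varphi_{U,\vartheta}\preceq\frac32A$. The bounds at the origin follow from (10) and (12), so $\varphi_{U,\vartheta}\in\mathcal S_{a/2}$. This proves part 1.

### A.3 The likelihood of one observation

Put $M_{U,\vartheta}=A^{-1}\nabla\varphi_{U,\vartheta}$. Observing $Y_i$ is equivalent to observing $Z_i=A^{-1}Y_i$, which has law $(M_{U,\vartheta})_\#\mu$ given $U$.

By strong convexity, $M_{U,\vartheta}$ is a diffeomorphism of $\mathbb R^d$. It is the identity outside a compact subset of the interior of $D_4$, so it maps $D_4$ onto itself. For large $n$,

$$|M_{U,\vartheta}(x)-x|\le Cb<r.\tag{14}$$

The density of $Z_i$ with respect to $\mu$ equals $1$ outside $D_4$. On $D_4$ it is

$$p_{U,\vartheta}(z)=\frac{f(x)}{f(z)\det\big(A^{-1/2}\nabla^2\varphi_{U,\vartheta}(x)A^{-1/2}\big)},\qquad x=M_{U,\vartheta}^{-1}(z).\tag{15}$$

By (13), $1/C\le p_{U,\vartheta}\le C$.

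Changing a parameter does not change $p_{U,\vartheta}(z)$ if it leaves the map unchanged near the preimage of $z$. By (14), we obtain two locality properties:

- **(L1)** If $|z-c_Q|>5r_Q$, then $p_{U,\vartheta}(z)$ does not depend on $U_Q$.
- **(L2)** If $z\notin D_3$, then $p_{U,\vartheta}(z)$ does not depend on $\vartheta$.

Near the center of a cell, equal changes of the slope and the phase almost cancel.

**Lemma A.2.** *Fix a cell $Q$, and let $U[\tau]$ be $U$ with $U_Q$ replaced by $\tau\in[-m\pi,m\pi]$. If $|z-c_Q|\le2r_Q$, then for all $\phi\in\mathbb R$ and $0\le i\le m$,*

$$\Big|\frac{d^i}{d\tau^i}\,p_{U[\tau],\,\phi+\tau}(z)\Big|\le C(b/r)^i.$$

*Proof.* Let $x$ be the preimage of $z$ under $M_{U[\tau],\phi+\tau}$. By (14), $|x-c_Q|<3r_Q$. Near $x$, the summand of (11) indexed by $Q$ is therefore affine, with gradient $ab\tau e_1$. Hence

$$Ax+ab\tau e_1+\nabla(w_{\phi+\tau}+h_{U[0]})(x)=Az.\tag{16}$$

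Set $t=b\tau/r$ and $\xi(v,t)=z-rte_1+\Lambda v$, and define

$$\Gamma(v,t)=\frac{(w_{\phi+\tau}+h_{U[0]})(\xi(v,t))}{ab^2}.$$

Since $\xi_1/b=z_1/b-\tau+v_1$, the variable $\tau$ cancels inside the cosine:

$$\Gamma(v,t)=\eta\,\chi(\xi)\cos\Big(\frac{z_1}b+\phi+v_1\Big)\cos\Big(\frac{z_2}{b\sqrt{2a}}+v_2\Big)+\frac{h_{U[0]}(\xi)}{ab^2}.$$

Every derivative of the first term in $(v,t)$ is bounded. By (12), a derivative of the second term of order $i$ in $t$ and $k\ge1$ in $v$ is at most

$$C\,r^ib^k\,\frac{ab\,r^{1-i-k}}{ab^2}=C(b/r)^{k-1}\le C.$$

So every derivative of $\nabla_v\Gamma$ is bounded. Moreover, $\|\nabla_v^2\Gamma\|_{op}\le\frac12$ by (13).

Write $x=\xi(v(t),t)$. Since $Ae_1=ae_1$, we have $Ax+ab\tau e_1=Az+A\Lambda v(t)$. Multiplying (16) by $\Lambda/(ab^2)$ gives

$$v(t)+\nabla_v\Gamma(v(t),t)=0.$$

By the implicit function theorem, $v$ is smooth and $v'=-(I+\nabla^2_v\Gamma)^{-1}\partial_t\nabla_v\Gamma$. Induction shows that its derivatives of orders $1,\dots,m$ are bounded. The same then holds for $t\mapsto\xi(v(t),t)$, which takes values in $D_4$.

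Finally, (15) reads

$$p_{U[\tau],\phi+\tau}(z)=\frac{f(\xi(v(t),t))}{f(z)\det\big(I+\nabla_v^2\Gamma(v(t),t)\big)}.$$

The denominator is bounded below, so the right side has bounded derivatives in $t$ up to order $m$. Since $dt/d\tau=b/r$, the lemma follows. ∎

**Lemma A.3.** *Let $V=V_1+\dots+V_m$, where the $V_j$ are independent and uniform on $[-\pi,\pi]$. Let $F(\tau,\phi)$ be smooth on $[-m\pi,m\pi]\times\mathbb R$ and $2\pi$-periodic in $\phi$. Then for all $\vartheta,\vartheta'$,*

$$|\mathbb EF(V,\vartheta-V)-\mathbb EF(V,\vartheta'-V)|\le\frac{2(m\pi)^m}{m!}\sup|\partial_\tau^mF|.$$

*Proof.* By Taylor's formula, $F(\tau,\phi)=\sum_{i<m}\tau^iF_i(\phi)$ up to an error of at most $\frac{(m\pi)^m}{m!}\sup|\partial^m_\tau F|$, and each $F_i$ is periodic. It suffices to show that $\mathbb E[V^iF_i(\vartheta-V)]$ does not depend on $\vartheta$.

Expand $V^i$ into monomials in $V_1,\dots,V_m$. As $i<m$, each monomial omits some $V_j$. Integrating over that variable first replaces $F_i(\vartheta-V)$ by the mean of $F_i$ over a period. ∎

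### A.4 The likelihood of the whole sample

Call $(z_1,\dots,z_n)$ **sparse** if, for each $z_i\in D_3$, at most $m$ indices $j$ satisfy $|z_j-z_i|\le r_m$. Given $U$, the $Z_i$ are independent with Lebesgue density at most $C$ on $D_4$. A union bound over $i$ and over $m$ other indices gives

$$\mathbb P(\text{not sparse})\le n\cdot n^m(Cr_m^d)^m\le Cn^{1-dm\epsilon}\le C/n.\tag{17}$$

**Lemma A.4.** *For a sparse configuration, there are disjoint sets of indices $G$, each of size at most $m$, that cover $\{i:z_i\in D_3\}$, and distinct cells $Q=Q(G)$, such that*

$$|z_j-c_Q|\le2r_Q\quad(j\in G),\qquad|z_j-c_Q|>5r_Q\quad(j\notin G).\tag{18}$$

*Proof.* Fix $i$ with $z_i\in D_3$. The $m+1$ counts $\#\{j:|z_j-z_i|\le r_l\}$, $0\le l\le m$, are nondecreasing and lie in $\{1,\dots,m\}$. So two consecutive counts agree, say at levels $l$ and $l+1$.

Put $G_i=\{j:|z_j-z_i|\le r_l\}$. Every $j\notin G_i$ has $|z_j-z_i|>6r_l$. By maximality of the separated set, some cell of radius $r_l$ has its center within $r_l$ of $z_i$. This cell satisfies (18) for $G_i$.

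Suppose $G_i$ and $G_{i'}$ intersect, and their levels satisfy $l'\le l$. Then every point indexed by $G_{i'}$ is within $2r_{l'}+r_l\le3r_l$ of $z_i$, so $G_{i'}\subset G_i$. Any two of these sets are thus nested or disjoint. Keep one copy of each maximal set. The corresponding cells are distinct, because (18) determines $G$ from $Q$. ∎

The density of $(Z_1,\dots,Z_n)$ with respect to $\mu^{\otimes n}$ is

$$\mathcal L_\vartheta(z_1,\dots,z_n)=\mathbb E_U\prod_{i=1}^np_{U,\vartheta}(z_i).$$

Fix a sparse configuration and apply Lemma A.4. The selected cells depend only on the configuration. Condition on the coefficients of all other cells.

By (L1), the factors indexed by $G$ depend on no selected coefficient other than $U_{Q(G)}$. By (L1) and (L2), a factor whose index lies in no group depends neither on the selected coefficients nor on $\vartheta$. The conditional expectation is therefore a positive quantity independent of $\vartheta$, multiplied by

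$$\prod_G\mathbb EF_G(V,\vartheta-V),\qquad F_G(\tau,\phi)=\prod_{j\in G}p_{U[\tau],\phi+\tau}(z_j),$$

where $\tau$ replaces $U_{Q(G)}$.

Since $|G|\le m$, we have $F_G\ge1/C$. Lemma A.2 and the product rule give $|\partial_\tau^mF_G|\le C(b/r)^m\le Cn^{-2}$. By Lemma A.3,

$$\mathbb EF_G(V,\pi-V)\ge(1-Cn^{-2})\,\mathbb EF_G(V,-V).$$

Multiply over the at most $n$ groups and integrate the remaining coefficients. This gives $\mathcal L_\pi\ge(1-C/n)\mathcal L_0$ on sparse configurations. With (17),

$$1-\mathrm{TV}(P_0,P_\pi)=\int\min(\mathcal L_0,\mathcal L_\pi)\,d\mu^{\otimes n}\ge(1-C/n)^2.$$

This proves part 2.

### A.5 From testing to estimation

Let $g=\partial_2w_0$. On $D_1$,

$$g(x)=-\eta b\sqrt{a/2}\,\cos(x_1/b)\sin\big(x_2/(b\sqrt{2a})\big).$$

Both periods are at most $2\pi b$, which tends to zero. Integrating over a fixed cube in $D_1$ gives $\|g\|^2_{L^2(\mu)}\ge c\,ab^2$ for large $n$.

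We can write $g=\cos(x_1/b)\,\tilde g$, where $\tilde g$ is supported in $D_2$ and $|\tilde g|+|\partial_1\tilde g|\le Cb\sqrt a$. Integrating by parts in $x_1$ and using (12), we get, for large $n$,

$$\Big|\int g\,\partial_2h_U\,d\mu\Big|=b\,\Big|\int\sin(x_1/b)\,\partial_1(\tilde gf\,\partial_2h_U)\,dx\Big|\le Ca^{3/2}b^2\,\frac br\le\tfrac12\|g\|_{L^2(\mu)}^2.$$

For a map $T\in L^2(\mu)$ with second coordinate $T_2$, put $I(T)=\int(T_2(x)-x_2/2)\,g(x)\,d\mu(x)$. Since $w_\pi=-w_0$, for every $U$,

$$I(\nabla\varphi_{U,0})\ge\tfrac12\|g\|^2_{L^2(\mu)},\qquad I(\nabla\varphi_{U,\pi})\le-\tfrac12\|g\|^2_{L^2(\mu)}.$$

Given an estimator $\hat T$ of finite risk, decide $\vartheta=0$ when $I(\hat T)\ge0$, and $\vartheta=\pi$ otherwise. If this decision is wrong, Cauchy–Schwarz gives $\|\hat T-\nabla\varphi_{U,\vartheta}\|_{L^2(\mu)}\ge\frac12\|g\|_{L^2(\mu)}$.

The source sample is independent of $(U,\vartheta,Y_1,\dots,Y_n)$. By part 2, the decision is therefore wrong with probability at least $\frac12(1-C/n)\ge\frac14$. The average risk is at least $\|g\|^2_{L^2(\mu)}/16\ge c\,ab^2$, which proves part 3. ∎

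## Appendix B: Proofs of Theorem 3.2 and Corollary 3.4

**Proof of Theorem 3.2.** We prove the bounds involving $\delta$ and the bound $c/n$ separately, and then average them. For the former we may assume $\delta>0$.

Apply Proposition 3.3 with $\epsilon'=\epsilon/(s+4)$. Put $r=n^{-1/d-\epsilon'}$ and $\bar b=rn^{-\epsilon'}$. For any $s'\ge0$, parts 1 and 3 give

$$\mathfrak M_n(\mathcal F_\star;s',\delta,\alpha)\ge c\,ab^2\quad\text{if }\ 0<a\le\tfrac12,\ \ a\ge2\alpha,\ \ 0<b\le\bar b,\ \ C_{s'}ab\,r^{1-s'}\le\delta.\tag{19}$$

For (6a), take $s'=s$, $b=\bar b$ and $a=\min\{\frac12,\ \delta r^{s-1}/(C_s\bar b)\}$. Then

$$ab^2=\min\big\{\tfrac12n^{-2/d-4\epsilon'},\ C_s^{-1}\delta\,n^{-s/d-(s+1)\epsilon'}\big\},$$

which gives the required bound.

For (6b), take $s'=1$ and put $\delta'=\delta/C_1$. If $\delta'\le2\alpha\bar b$, choose $a=2\alpha$ and $b=\delta'/(2\alpha)$, so that $ab^2=\delta'^2/(2\alpha)$. Otherwise choose $b=\bar b$ and $a=\min\{\frac12,\delta'/\bar b\}\ge2\alpha$, so that $ab^2=\min\{\bar b^2/2,\ \delta'\bar b\}$. In both cases (19) gives the required bound.

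For the term $c/n$, take $a=\frac12$, $b=1$ and $h=0$. The potentials $\varphi_{1/2,1,\vartheta}$ lie in $\mathcal F_\star\cap\mathcal S_{1/4}$. Formula (15) still applies. It shows that the density is bounded below, is smooth in $(\vartheta,z)$ for $z\in D_4$, and equals $1$ elsewhere. So the $\chi^2$ divergence between the one-observation laws at $\vartheta$ and at $0$ is $O(\vartheta^2)$.

On the other hand, $\nabla w_\vartheta-\nabla w_0=\vartheta\,\nabla w_{\pi/2}+O(\vartheta^2)$ uniformly, and $\nabla w_{\pi/2}\ne0$ in $L^2(\mu)$. Take $\vartheta=c'/\sqrt n$ with $c'$ small. The two sample laws are then within $\frac12$ in total variation, while the squared distance between the maps is at least $c/n$. Le Cam's two-point bound finishes the proof. ∎

**Proof of Corollary 3.4.** For (i), take $\delta=n^{-\rho/p}$. The assumed inequality and (6a) give, for every $\epsilon>0$ and all large $n$,

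$$c\,n^{-\epsilon-\max\{\rho/p+s/d,\ 2/d\}}\le2Cn^{-\rho}.$$

Hence $\rho\le\max\{\rho/p+s/d,\ 2/d\}$, which is the claim.

For (ii), choose $\epsilon>0$ with $2/d+2\epsilon<\rho$, and take $\delta=\alpha n^{-1/d-\epsilon}$. The minimum in (6b) then equals $\delta^2/\alpha$, so

$$c\,\delta^2/\alpha\le C'\delta^2+C''n^{-\rho}.$$

Divide by $\delta^2$ and let $n\to\infty$. ∎

## Appendix C: Proofs of Theorems 3.5 and 3.6

Every $\psi\in\mathcal H_L$ satisfies $|\nabla\psi(x)|\le L(1+|x|)$, so the loss is always bounded by a constant. We may therefore assume that $n$ is large and discard events of probability $O(1/n)$. A measurable approximate minimizer of (7) exists, since the objective is continuous in the pair $(\psi|_B,\text{penalty})$, which ranges over a subset of the separable space $C(B)\times\mathbb R$.

Write $Y_i=\nabla\varphi_0(X_i')$ with $X'_i\sim\mu$. Since $\mu(|x|>R)\le n^{-4}$, we may condition on all $X_i$ and $X_i'$ lying in $B(0,R)$. They are then independent with law $\bar\mu=\mu(\cdot\mid B(0,R))\le2\mu$. Put

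$$\bar\nu=(\nabla\varphi_0)_\#\bar\mu,\quad J(\psi)=\bar\mu\psi+\bar\nu\psi^*_B,\quad\Delta(\psi)=J(\psi)-J(\varphi_0),\quad W=J_n-J.$$

**Step 1: Stability.** This step follows [9, Propositions 3.3 and 3.4]. For $|x|\le R$ and $y=\nabla\varphi_0(x)$, let

$$\Phi_\psi(x)=\psi(x)+\psi_B^*(y)-\langle x,y\rangle.$$

Convexity gives $\Phi_{\varphi_0}=0$, so $\Delta(\psi)=\bar\mu\Phi_\psi$. For $\psi\in\mathcal H_L$, the point $z=x+(y-\nabla\psi(x))/L$ lies in $B$. Using it in (3) and applying Taylor's formula gives the first inequality in

$$\frac{|y-\nabla\psi(x)|^2}{2L}\le\Phi_\psi(x)\le2\|\psi-\varphi_0\|_{L^\infty(B)}\le CR^2.\tag{20}$$

The second follows by comparison with $\Phi_{\varphi_0}$. Cauchy–Schwarz on $\{|x|>R\}$ then gives

$$\|\nabla\psi-\nabla\varphi_0\|^2_{L^2(\mu)}\le2L\Delta(\psi)+Cn^{-2}.\tag{21}$$

If $\varphi\in\mathcal S_\alpha$ with $\alpha>0$, strong convexity gives $\Phi_\varphi(x)\le|y-\nabla\varphi(x)|^2/(2\alpha)$. Thus

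$$\Delta(\varphi)\le\alpha^{-1}\|\nabla\varphi-\nabla\varphi_0\|_{L^2(\mu)}^2.\tag{22}$$

**Step 2: Fluctuations of the correction.** We use two standard facts.

- The unit ball of $C^{d/2}(B)$ has supremum-norm covering entropy at most $C_dR^du^{-2}$ at radius $u$ [14, Theorem 2.7.1].
- If a class $\mathcal G$ contains $0$, is bounded by $1$, and has supremum-norm entropy $H(u)$, then the truncated Dudley bound (see [15]) gives, for $u_0\in(0,1)$,
$$\mathbb E\sup_{g\in\mathcal G}|(P_n-P)g|\le Cu_0+\frac C{\sqrt n}\int_{u_0}^1\sqrt{H(u)}\,du.$$

The map $g\mapsto(\varphi+g)^*_B-\varphi^*_B$ sends $0$ to $0$ and is 1-Lipschitz in supremum norm. Taking $u_0=n^{-1/2}$, we obtain for each $\varphi\in\mathcal N$ and $t>0$

$$\mathbb E\sup_{\|g\|_{C^{d/2}(B)}\le t}|W(\varphi+g)-W(\varphi)|\le C_d\,t\,\frac{R^{d/2}\log n}{\sqrt n}.$$

Changing one observation changes this supremum by at most $2t/n$. Put $\omega=\log(en|\mathcal N|)/n$. By the bounded differences inequality [2], the supremum exceeds its mean by more than $Ct\sqrt\omega$ with probability at most $(n|\mathcal N|)^{-3}$.

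Take a union bound over $\varphi\in\mathcal N$ and dyadic $t\in[1/n,2n]$. If $C_0$ is large, then with probability $1-O(1/n)$,

$$|W(\psi)-W(\varphi)|\le\frac\lambda4\Big(t(\psi,\varphi)+\frac1n\Big)\tag{23}$$

for all $(\psi,\varphi)\in\mathcal H_L\times\mathcal N$ with $t(\psi,\varphi):=\|\psi-\varphi\|_{C^{d/2}(B)}\le n$.

**Step 3: Fluctuations of the candidate.** Put

$$\sigma(\psi)^2=\mathrm{Var}_{\bar\mu}(\psi-\varphi_0)+\mathrm{Var}_{\bar\nu}\big(\psi_B^*-(\varphi_0)_B^*\big).$$

Bernstein's inequality [2] and a union bound give, with probability $1-O(1/n)$,

$$|W(\varphi)-W(\varphi_0)|\le C\sigma(\varphi)\sqrt\omega+CR^2\omega\quad\text{for all }\varphi\in\mathcal N,\tag{24}$$

with an absolute constant $C$. In general, $\sigma(\varphi)\le CR^2$.

Under a Poincaré inequality, (21) gives $\mathrm{Var}_{\bar\mu}(\psi-\varphi_0)\le C(\Delta(\psi)+n^{-2})$ for $\psi\in\mathcal H_L$. Also, on $B(0,R)$,

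$$\big(\psi^*_B-(\varphi_0)^*_B\big)\circ\nabla\varphi_0=\Phi_\psi-(\psi-\varphi_0),$$

and $\bar\mu\Phi_\psi^2\le CR^2\Delta(\psi)$ by (20). In this case, therefore,

$$\sigma(\varphi)\le\sigma(\psi)+2t(\psi,\varphi)\le CR\sqrt{\Delta(\psi)+n^{-2}}+2t(\psi,\varphi).$$

Insert these bounds in (24), use $uv\le u^2/2+v^2/2$, and add (23). Note that $\omega\le C(\log n)/\tilde n$, and that $\sqrt\omega/\lambda$ is small when $C_0$ is large. In both cases we obtain

$$|W(\psi)-W(\varphi_0)|\le\tfrac12\Delta(\psi)+\tfrac\lambda2\,t(\psi,\varphi)+E_n,\qquad E_n\lesssim_{\log n}\mathcal E_{stat},\tag{25}$$

simultaneously for all pairs with $t(\psi,\varphi)\le n$.

**Step 4: The basic inequality.** We have $|J_n|\le CR^2$ on $\mathcal H_L$. Comparing with a pair $(\varphi,\varphi)$ in (7) gives $t(\hat\psi,\hat\varphi)\le CR^2/\lambda\le n$, so (25) applies to the estimator.

For any pair with $t(\psi,\varphi)\le n$, approximate optimality gives

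$$\Delta(\hat\psi)+\lambda t(\hat\psi,\hat\varphi)\le\Delta(\psi)+\lambda t(\psi,\varphi)+W(\psi)-W(\hat\psi)+\frac1n.$$

Applying (25) to both pairs yields

$$\Delta(\hat\psi)\le3\Delta(\psi)+3\lambda\,t(\psi,\varphi)+4E_n+\frac2n.\tag{26}$$

**Step 5: Choice of the comparison pair.** Fix a smooth kernel $k$ supported in $B(0,1)$, with integral $1$ and vanishing moments of orders $1,\dots,d$. Take $L=1+5\|k\|_{L^1}$, $\ell=\tilde n^{-1/d}\le1$, and $k_\ell=\ell^{-d}k(\cdot/\ell)$. For $0\le s\le d/2$, the usual mollification estimates are

$$\|u-k_\ell*u\|_{L^\infty(B)}\le C\ell^s\|u\|_{C^s(B^+)},\qquad\|k_\ell*u\|_{C^{d/2}(B)}\le C\ell^{s-d/2}\|u\|_{C^s(B^+)}.\tag{27}$$

They follow by subtracting the Taylor polynomial of $u$ under the integral, and placing derivatives of order above $\lfloor s\rfloor$ on the kernel. For $s=0$ nothing is subtracted.

Given $\varphi\in\mathcal F$, let $\varphi'\in\mathcal N$ be within $1/n$ of it in $L^\infty(B)$. Put $u=\varphi_0-\varphi$ and $\psi=\varphi'+k_\ell*u$. We have $\|\nabla^2u\|_{op}\le2$ everywhere, and $|u|\le5$, $|\nabla u|\le4$ on the unit ball. Hence $\psi\in\mathcal H_L$. By (27) with $s=0$, $t(\psi,\varphi')\le CR^2\sqrt n\le n$.

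Since $\lambda=C_0R^{d/2}\ell^{d/2}\log n$, (20) and (27) give

$$\Delta(\psi)+\lambda\,t(\psi,\varphi')\lesssim_{\log n}\ell^s\|u\|_{C^s(B^+)}+\frac1n.$$

With (26) and (21), this proves (8).

For (9), let $\varphi\in\mathcal F\cap\mathcal S_\alpha$ and use the pair $(\varphi',\varphi')$ in (26). Its penalty is zero, and $\Delta(\varphi')\le\Delta(\varphi)+2/n$. Now apply (22) and (21). This proves Theorem 3.5. ∎

**Proof of Theorem 3.6.** The lower bounds are Theorem 3.2, since $\epsilon$ is arbitrary.

If $\log|\mathcal N|=O(\log n)$, then $\tilde n\gtrsim n/\log n$. Lemma A.1 shows that $\mathcal F_\star$ has this property. Up to logarithms, (8) gives the bound $\delta n^{-s/d}+1/n$. For $s=1$ and $\alpha>0$, (9) gives $\delta^2/\alpha+1/n$.

Finally, $d\ge4$ allows $s=2$ in (8), and $\|\varphi-\varphi_0\|_{C^2(B^+)}\le CR^2$ for all $\varphi,\varphi_0\in\mathcal H_1$. This gives $n^{-2/d}+1/n$. Taking the smallest applicable bound completes the proof. ∎
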